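# Optimal grouping for estimating AUC in a sliding window

Claude

*Autonomous unpublished manuscript*

**Abstract.** The area under the ROC curve (AUC) can be estimated by merging data points with neighboring scores into groups and treating each group as a tie. Tatti showed that $O((\log k)/\epsilon)$ groups give relative error $\epsilon$ in a sliding window of length $k$, and that they can be maintained in $O((\log k)/\epsilon)$ time per update.

We determine how many groups are needed. For $1/k\le\epsilon\le1$, the worst-case answer is $\ln(\epsilon k)/h\pm O(1/\sqrt\epsilon)$, where $h\approx\sqrt{6\epsilon}$ solves $\sinh h=(1+\epsilon)h$. For smaller $\epsilon$ it is $\Theta(\sqrt k)$; in particular, $O(\sqrt k)$ groups always preserve AUC exactly. No smoothness is assumed. We also maintain $O((\log k)/\sqrt\epsilon)$ groups deterministically in $O((\log k)/\sqrt\epsilon)$ amortized time. Finally, we show that the factor $1/\epsilon$ is unavoidable if the error bound must follow from the label counts of the groups alone, as it does in Tatti's analysis.

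## 1 Introduction

Suppose that we follow a classifier over a stream and summarize its last $k$ predictions with a short table. Each row covers a range of scores and gives the numbers of positive and negative labels in that range. Such a table describes a coarser classifier that has one score per row. We would like the two classifiers to have nearly the same AUC.

This is the idea behind the estimator of Tatti [10]. He lets the cumulative number of positive labels grow by a factor of $1+O(\epsilon)$ within a group, which gives relative error $\epsilon$ with $O((\log k)/\epsilon)$ groups. Later he showed that the value of AUC can be maintained exactly in $O(\log k)$ time, without groups [11]. Neither paper says how short the table can be.

In this paper we settle this question, including the leading constant. The answer depends on whether the grouping has to be *certified*, that is, accurate however the labels are ordered inside the groups. For $1/k\le \epsilon\le 1$ the worst-case numbers of groups are as follows.

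| groupings | number of groups |
|---|---|
| construction in [10], which is certified | $O((\log k)/\epsilon)$ |
| best certified grouping | $\ln(\epsilon k)/\ln(1+2\epsilon)\pm O(1/\epsilon)$ |
| best grouping | $\ln(\epsilon k)/h\pm O(1/\sqrt\epsilon)$, where $\sinh h=(1+\epsilon)h$ |

At an error of one percent, the coefficients of $\ln k$ in the last two rows are about $50.5$ and $4.1$. Once $\epsilon$ drops to $1/k$, further accuracy costs only a constant factor: $\Theta(\sqrt k)$ groups are necessary and sufficient for zero error.

The upper bounds have two steps. First we shift all the cuts by a common random offset. A data point is then, on average, very close to the middle of its group, so the expected error is of second order. Next we connect a grouping whose error is not too high to one whose error is not too low, changing the error a little at a time, and stop near zero. Both lower bounds come from one window, whose ROC curve follows a hyperbola.

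Section 2 fixes the notation. Section 3 builds the auxiliary groupings, and Section 4 proves the bounds above. Section 5 maintains the groups as the window slides. We discuss earlier work in Section 6 and close with remarks, including the treatment of tied scores, in Section 7.

## 2 Preliminaries

A window consists of $k\ge2$ data points, each with a score and a label, 1 (*positive*) or 0 (*negative*). As in [10], a large score suggests the label 0. Until Section 7, the scores in a window are distinct. Reading the labels in increasing order of score gives a word $w\in\{0,1\}^k$.

For a word $v$, let $p(v)$ and $n(v)$ be its numbers of positives and negatives. The *height* of a negative, or of a position between letters, is the number of positives before it. Let $U(v)$ be the sum of the heights of the negatives. When both labels occur,
$$\mathit{auc}=\frac{U(w)}{p(w)\,n(w)} .$$
If we draw 1 as a unit step up and 0 as a unit step to the right, then $U$ is the area under the resulting *path*.

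A *grouping* cuts $w$ into consecutive groups, $w=v_1\cdots v_g$. Empty groups are allowed. Tying the scores within each group replaces $U$ by $\tilde U$, the area under the polygon through the cuts. After normalization, this is the estimate of [10]. The *error* of the grouping is
$$\tilde U-U=\sum_i\Big(\tfrac12\,p(v_i)\,n(v_i)-U(v_i)\Big). \tag{1}$$
Equivalently, a negative of height $y$, in a group that starts at height $y_0$ and ends at height $y_1$, contributes
$$\tfrac12(y_0+y_1)-y \tag{2}$$
to the error. The following facts are immediate from Eqs. 1–2.

- **(F1)** Errors add when grouped words are concatenated. Cutting a word into maximal runs of equal letters gives zero error and at most $2\min(p,n)+1$ groups.
- **(F2)** Flipping all labels negates the error.
- **(F3)** Moving a cut over one letter changes the error by half the number of opposite letters in the two adjacent groups, in absolute value. We call this a *move*.
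- **(F4)** Inserting or deleting a letter changes the error by at most half the number of opposite letters in its group.

A grouping is *$\epsilon$-accurate* if $|\tilde U-U|\le\epsilon U$. It is *$\epsilon$-certified* if it remains $\epsilon$-accurate after any reordering of the letters inside the groups. Let $N(k,\epsilon)$ be the smallest $g$ such that every word of length $k$ has an $\epsilon$-accurate grouping with at most $g$ groups. Define $N_c(k,\epsilon)$ in the same way for certified groupings. The proof of Proposition 1 in [10] shows that a $(1+2\epsilon)$-compressed list is $\epsilon$-certified.

For $0<\epsilon\le1$, let $h=h(\epsilon)$ be the positive solution of $\sinh h=(1+\epsilon)h$. Since $\epsilon=h^2/6+h^4/120+\cdots$, we have $h=\Theta(\sqrt\epsilon)$, and $h\sim\sqrt{6\epsilon}$ as $\epsilon\to0$.

For the algorithms we keep $w$ in a balanced search tree with label counts for every subtree, as in [10]. In $O(\log k)$ time we can update the tree, count the labels in a prefix, or find the shortest prefix in which a given nonnegative combination of the two counts reaches a given value. Arithmetic operations take constant time.

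## 3 Supporting groupings

We need two constructions. The first has a small additive error and evenly sized groups. The second has no error at all.

### 3.1 Balanced groups

**Lemma 1.** *Let $g\ge1$ be an integer, and let $v$ be a factor of $w$ with $p\ge g$ positives and $n\ge g$ negatives. Then $v$ has a grouping with at most $4g+1$ groups and absolute error at most $5pn/g^2$, in which every group has at most $3p/g$ positives and $3n/g$ negatives. It can be found in $O(\min(p,n,g^2)\log k)$ time.*

*Proof.* Write $\delta=1/g$. Scale the path of $v$ to the unit square, which divides all areas by $pn$. Parametrize the path by $t=x+y\in[0,2]$. Then $y(t)$ is nondecreasing and 1-Lipschitz, and each letter occupies a $t$-interval of length at most $\delta$. Since $y\,dx=y\,dt-y\,dy$, the area under the path is $\int_0^2y\,dt-\frac12$. Likewise, the area under an inscribed polygon is $Q-\frac12$, where $Q$ is the trapezoid sum of $y(t)$ over the vertices of the polygon.

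For $\theta\in[0,\delta]$, take as vertices $0$, $2$, and $t_j=\theta+j\delta$ for $0\le j<2g$. Collecting the trapezoid weights gives
$$Q(\theta)=\delta\sum_jy(t_j)+\frac\delta2-\theta+\frac{\theta\,(1-y(t_{2g-1}))-(\delta-\theta)\,y(t_0)}2 .$$
As $0\le y(t_0)\le\theta$ and $0\le1-y(t_{2g-1})\le\delta-\theta$, the last fraction is at most $\delta^2/8$ in absolute value.

If $\min(p,n)\le g^2$, let $\bar y=y$. Otherwise, let $\bar y$ interpolate $y$ linearly at the multiples of $\delta^2$. In both cases $|\bar y-y|\le\delta^2$, and $\bar y$ has $O(\min(p,n,g^2))$ linear pieces. Define
$$F(\theta)=\delta\sum_j\bar y(\theta+j\delta)+\frac\delta2-\theta\qquad\text{and}\qquad I=\int_0^2\bar y\,dt .$$
Then $|F-Q|\le3\delta^2$, and the mean of $F$ over $[0,\delta]$ is $I$. Hence a maximizer of $F$ gives a polygon $P^+$ with $Q\ge I-3\delta^2$, and a minimizer gives a polygon $P^-$ with $Q\le I+3\delta^2$.

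Some vertices may lie inside letters, but a letter has at most one vertex in its interior. The area is an affine function of any single vertex. So we can push these vertices, one at a time, to an end of their letter, without decreasing the area of $P^+$ or increasing that of $P^-$. Both polygons are now groupings, and their groups have $t$-length at most $3\delta$.

Start from $P^-$ and add the cuts of $P^+$ one at a time. Then delete, one at a time, the cuts that are not in $P^+$. Every grouping on the way refines $P^-$ or $P^+$, so it satisfies the claimed bounds on the sizes of the groups, and it has at most $4g+1$ groups. A step changes $Q$ by the area of a triangle inside a box whose width and height sum to at most $3\delta$. This is at most $9\delta^2/8$. Thus one of the groupings has $|Q-I|\le3\delta^2$. Since $|I-\int y\,dt|\le2\delta^2$, its scaled error is at most $5\delta^2$.

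It remains to bound the time. Each piece of $\bar y$, and each vertex of $P^\pm$, is found with $O(1)$ tree queries. The function $F$ is piecewise linear, and its breakpoints are those of $\bar y$ modulo $\delta$. We find its extremes by sorting the breakpoints and sweeping. Each of the $O(g)$ final steps updates $Q$ in constant time. ∎

### 3.2 Cutting at random levels

The following procedure will be used twice. Let $v$ have $q\ge1$ positives. Let $\varphi$ be a continuous nondecreasing function that vanishes on $(-\infty,0]$ and increases strictly on $[0,T]$, with $\varphi(T)=q$. Draw $\theta$ uniformly from $[0,1]$, and call the numbers $\varphi(j+\theta)$, $j\in\mathbb Z$, *levels*. Almost surely no level in $(0,q)$ is an integer.

For a level $c\in(0,q)$, the *early cut* lies just before the $\lceil c\rceil$th positive, and the *late cut* lies just after it. Their heights are $\lfloor c\rfloor$ and $\lceil c\rceil$. Either cut precedes a negative of height $y$ exactly when $c<y$. For the level $0$ we cut at the start of $v$, and for a level $c\ge q$ we cut at the end. This defines an *early grouping* and a *late grouping*.

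Consider a negative of height $y=\varphi(u)$, where $u\in[0,T]$. In both groupings it lies between the cuts of the consecutive levels
$$\varphi(u-\tau)\qquad\text{and}\qquad\varphi(u+1-\tau), \tag{3}$$
where $\tau$, the fractional part of $u-\theta$, is uniform on $[0,1]$.

If $\varphi$ bends slowly enough, the choice between early and late cuts decides the sign of the expected error.

**Lemma 2.** *Let $v$ begin and end with 1, and let $q=p(v)$. There is a sequence of groupings of $v$, each with $O(\sqrt q)$ groups, that goes by moves from a grouping with error at most $0$ to a grouping with error at least $0$. In each move, the two adjacent groups together contain at most $3\sqrt{q/2}+2$ positives.*

*Proof.* Let $T=\sqrt{8q}$. Set $\varphi(u)=u^2/4$ on $[0,T/2]$, set $\varphi(u)=q-(T-u)^2/4$ on $[T/2,T]$, and let $\varphi$ be constant on either side of $[0,T]$. Then $0\le\varphi'\le\sqrt{q/2}$, and $\varphi'$ is $\frac12$-Lipschitz.

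Fix a negative of height $y=\varphi(u)$. Since $1\le y\le q-1$, we have $2\le u\le T-2$. Therefore the distances to the levels in Eq. 3,
$$a=y-\varphi(u-\tau)\qquad\text{and}\qquad b=\varphi(u+1-\tau)-y,$$
are almost surely not integers. They satisfy
$$|\mathbb E(b-a)|=\Big|\int_0^1\big(\varphi(u+t)+\varphi(u-t)-2\varphi(u)\big)\,dt\Big|\le\int_0^1\frac{t^2}2\,dt=\frac16 .$$

We claim that the fractional part $\{b\}$ has mean at most $3/4$. On $[u,u+1]$, the values of $\varphi'$ lie in some interval $[s,s+\frac12]$. If $s\le1$, then $\mathbb E\{b\}\le\mathbb Eb\le3/4$. If $s>1$, write $D=\varphi(u+1)-y\le s+\frac12$. A change of variables gives
$$\mathbb E\{b\}\le\frac1s\int_0^D\{z\}\,dz\le\frac D{2s}\le\frac34 .$$
The same argument shows $\mathbb E\{a\}\le3/4$.

By Eq. 2, twice the contribution of our negative to the error of the early grouping is
$$\lfloor b\rfloor-\lceil a\rceil\le b-a-1+\{a\},$$
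whose mean is at most $\frac16-\frac14<0$. In the late grouping it is $\lceil b\rceil-\lfloor a\rfloor\ge b-a+1-\{b\}$, whose mean is positive. Summing over the negatives, we see that some early grouping has error at most $0$ and some late grouping has error at least $0$.

Index the cuts of these two groupings by $j=-1,\dots,\lceil T\rceil$. We turn the first grouping into the second in two passes. In decreasing order of $j$, move to its target every cut that has to go right. Then, in increasing order of $j$, move every cut that has to go left. The cuts stay ordered, and the height of cut $j$ stays in $[\varphi(j)-1,\varphi(j+1)+1]$. Hence the number of positives between cuts $j-1$ and $j+1$ is at most $\varphi(j+2)-\varphi(j-1)+2\le3\sqrt{q/2}+2$. ∎

### 3.3 Groups without error

Lemma 2 brings the error within one move of zero. To remove what is left, we set aside a stretch of the word in which the error can be tuned in steps of $1/2$.

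**Proposition 1.** *A word with $p$ positives and $n$ negatives has a grouping with zero error and $O\big(1+\sqrt{\min(p,n)}\big)$ groups.*

*Proof.* Call a letter *inner* if the opposite letter occurs both before and after it. Let there be $p^*$ inner positives and $n^*$ inner negatives. By (F2) we may assume $p^*\le n^*$. If $n^*=0$, the word has at most three runs and we are done.

Otherwise, cut off at most two runs at each end, so that what remains is
$$v=1\,0^{x_1}\,1\,0^{x_2}\cdots1\,0^{x_m}\,1,\qquad x_j\ge0,\quad x_1,x_m\ge1,\quad \sum_jx_j=n^* .$$
The $m-1$ middle positives are inner, so $m-1\le p^*\le n^*$. In particular, $q=p(v)=m+1\le\min(p,n)+2$. Let $r=\lceil3\sqrt q\rceil+3$. If $m<4r$, cutting $v$ into runs suffices, so assume $m\ge4r$.

Choose $i$ to maximize $S=x_i+\dots+x_{i+r-1}$. Since $\lceil m/r\rceil$ such sums cover all the $x_j$,
$$S\ge\frac{(m-1)r}{m+r}\ge\frac{3r}4\ge3\sqrt{q/2}+2 . \tag{4}$$
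Write
$$v=X\,R\,0^{x_{i+r}}\,Y,\qquad\text{where}\quad R=0^{x_i}1\cdots0^{x_{i+r-1}}1 .$$
The last two factors are absent if $i+r-1=m$. Both $X$ and $Y$ begin and end with 1.

Apply Lemma 2 to $X$ and to $Y$. Perform first the moves in $X$ and then those in $Y$. The sum of the two errors goes from at most $0$ to at least $0$. The two groups involved in a move contain at most $S$ positives, by Eq. 4. They also contain at most $r-1$ positives, so their negatives come from at most $r$ consecutive factors $0^{x_j}$, and there are at most $S$ of them. By (F3), a move changes the error by at most $S/2$. So at some point the sum of the errors is $-d/2$ for an integer $d\in[0,S]$. Fix these groupings of $X$ and $Y$.

Write $d=d_i+\dots+d_{i+r-1}$ with integers $0\le d_j\le x_j$. Cut each factor $0^{x_j}1$ of $R$ into $0^{x_j-d_j}$ and $0^{d_j}1$. These two groups have errors $0$ and $d_j/2$. Finally, let $0^{x_{i+r}}$ be a group of its own. The total error is zero, and we have used $O(\sqrt q)$ groups. ∎

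## 4 The optimal number of groups

### 4.1 Constructing the groups

We now let the heights of the cuts grow by a factor of about $e^h$, instead of $1+2\epsilon$. At the two ends of the word a single move may be too coarse, and there we use Proposition 1.

**Proposition 2.** *For $0<\epsilon\le1$, we have $N(k,\epsilon)\le\ln(2+2\epsilon k)/h+O(1/\sqrt\epsilon)$.*

*Proof.* Let $M=\lceil1/\epsilon\rceil$ and write $w=AVB$. Here $A$ is the shortest prefix with $M$ positives, and $B$ is the shortest suffix of the remainder with $M$ negatives. If the prefix or the suffix does not exist, take everything available. By Proposition 1, $A$ and $B$ can be grouped without error using $O(1/\sqrt\epsilon)$ groups.

It remains to group $V$ with absolute error at most $\epsilon U(w)$. Assume that $V$ is nonempty, write $p=p(V)$ and $n=n(V)$, and measure heights within $V$. Counting the pairs in which a positive precedes a negative gives
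$$U(w)\ge U(V)+Mn+Mp . \tag{5}$$

Suppose first that $U(V)\ge pn/2$. Let $g=\lceil\sqrt{10/\epsilon}\,\rceil$. We use Lemma 1, or cut $V$ into runs if $\min(p,n)<g$. The absolute error is at most $\epsilon pn/2\le\epsilon U(w)$.

Suppose now that $U(V)<pn/2$, so that $V$ as a single group has positive error. Take the early grouping of Section 3.2 with
$$\varphi(u)=M(\cosh(hu)-1)\qquad\text{for }u\ge0 .$$
It has at most $T+2$ nonempty groups, where $T=\operatorname{arcosh}(1+p/M)/h\le\ln(2+2\epsilon k)/h$.

The height of an early cut never exceeds its level, and $\varphi(u)\le M(\cosh(hu)-1)$ for all real $u$. By Eqs. 2–3, the expected contribution of a negative of height $y=\varphi(u)$ is therefore at most
$$\frac12\int_{-1}^1M\big(\cosh(h(u+t))-1\big)\,dt-y=(y+M)\frac{\sinh h}h-M-y=\epsilon(y+M).$$
Thus, for some offset, the error is at most $\epsilon(U(V)+Mn)\le\epsilon U(w)$.

If this error is at least $-\epsilon U(w)$, we are done. Otherwise, move the cuts to the right end of $V$, starting with the last one. This ends with a single group, whose error is positive. By (F3) and Eq. 5, a move changes the error by at most $\max(p,n)/2\le\epsilon U(w)/2$. So the first grouping with error at least $-\epsilon U(w)$ is as required. ∎

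### 4.2 A hard window

Our next step is to show that the coefficient $1/h$ cannot be improved. We need a path that is convex up to rounding, so that errors cannot cancel, and in which all scales contribute equally to the area. A hyperbola has both properties.

**Proposition 3.** *Let $0<\epsilon\le1$. There is a word of length $k$ for which every $\epsilon$-accurate grouping has at least $\ln(1+\epsilon k/12)/h$ groups, and every $\epsilon$-certified grouping has at least $\ln(1+\epsilon k/12)/\ln(1+2\epsilon)$ groups.*

*Proof.* Let $K=\lfloor k/2\rfloor$, $a=2+2/\epsilon$ and $c=a(K+a)$. The function
$$f(x)=\frac c{K+a-x}-a$$
is convex and increasing on $[0,K]$, with $f(0)=0$ and $f(K)=K$. Let $w$ have $K$ positives and $K$ negatives, with the $i$th negative at height $\lceil f(i)\rceil$. If $k$ is odd, append a positive. Every vertex of the path lies on or above the graph of $f$.

Write $L=\ln(1+K/a)$. Since $K\ge k/3$ and $a\le4/\epsilon$, we have $L\ge\ln(1+\epsilon k/12)$. Moreover,
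$$U\le\sum_{i=1}^Kf(i)+K\le\int_0^Kf\,dx+2K=cL-(a-2)K . \tag{6}$$

Consider a grouping whose cuts have abscissas $0=x_0\le\dots\le x_g=K$. Put
$$n_j=x_j-x_{j-1}\qquad\text{and}\qquad t_j=\ln\frac{K+a-x_{j-1}}{K+a-x_j}\ge0 .$$
Then $\sum_jt_j=L$, and
$$n_j\big(f(x_{j-1})+a\big)=c(1-e^{-t_j}),\qquad n_j\big(f(x_j)+a\big)=c(e^{t_j}-1).$$
Since the cuts lie on or above the graph, averaging these two identities and summing over $j$ gives
$$\tilde U\ge c\sum_j\sinh t_j-aK . \tag{7}$$

Assume that the grouping is $\epsilon$-accurate, so that $\tilde U\le(1+\epsilon)U$. Our choice of $a$ satisfies $(1+\epsilon)(a-2)=a$. Hence Eqs. 6–7 give $\sum_j\sinh t_j\le(1+\epsilon)L$. By convexity, $\sinh(L/g)\le(1+\epsilon)L/g$. As $\sinh(t)/t$ is increasing, $L/g\le h$, which is the first claim.

Assume next that the grouping is $\epsilon$-certified. Reorder each group so that its negatives come first. This does not change $\tilde U$. Let $U'$ be the new true area. If $n_j\ge1$, the negatives of group $j$ now have height at most
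$$\lceil f(x_{j-1}+1)\rceil\le f(x_{j-1})+\frac{f(x_j)-f(x_{j-1})}{n_j}+1,$$
by the convexity of $f$. Consequently,
$$U'\le c\sum_j(1-e^{-t_j})-(a-2)K .$$
Together with Eq. 7, the condition $\tilde U\le(1+\epsilon)U'$ yields $\sum_j\psi(t_j)\le0$, where
$$\psi(t)=\sinh t-(1+\epsilon)(1-e^{-t})=\tfrac12(1-e^{-t})(e^t-1-2\epsilon).$$
The function $\psi$ is convex for $t\ge0$. Thus $\psi(L/g)\le0$, that is, $L/g\le\ln(1+2\epsilon)$. ∎

### 4.3 Combining the bounds

We can now state our main result. All implied constants are absolute.

**Proposition 4.** *For $1/k\le\epsilon\le1$,*
$$N(k,\epsilon)=\frac{\ln(\epsilon k)}{h(\epsilon)}\pm O\Big(\frac1{\sqrt\epsilon}\Big)\qquad\text{and}\qquad N_c(k,\epsilon)=\frac{\ln(\epsilon k)}{\ln(1+2\epsilon)}\pm O\Big(\frac1\epsilon\Big).$$
*Throughout this range, $N(k,\epsilon)=\Theta(\log(2\epsilon k)/\sqrt\epsilon)$. For $0\le\epsilon\le1/k$, we have $N(k,\epsilon)=\Theta(\sqrt k)$.*

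*Proof.* The claims about $N$ for $\epsilon\ge1/k$ follow from Propositions 2 and 3. For $\epsilon\le1/k$, we have $N(k,1/k)\le N(k,\epsilon)\le N(k,0)$. The left side is $\Omega(\sqrt k)$ by Proposition 3, and the right side is $O(\sqrt k)$ by Proposition 1.

Proposition 3 also gives the lower bound on $N_c$. For the upper bound we apply the rule of [10] greedily. Cut the word into runs up to height $y_0=\lceil1/\epsilon\rceil$, and after that cut at the heights $y_{j+1}=\lfloor(1+2\epsilon)y_j\rfloor$. In any ordering of such a group, Eq. 2 is at most $(y_{j+1}-y_j)/2\le\epsilon y$ in absolute value, so the grouping is certified. The quantity $y_j-1/(2\epsilon)$ starts from at least $1/(2\epsilon)$ and grows by a factor of at least $1+2\epsilon$ per step. Hence there are at most $\ln(2\epsilon k)/\ln(1+2\epsilon)+O(1/\epsilon)$ groups. ∎

The logarithmic factor comes from windows with small AUC: if AUC is bounded away from zero, Lemma 1 gives $O(1/\sqrt\epsilon)$ groups. For a good classifier it is more natural to bound the error by $\epsilon(1-\mathit{auc})$, as suggested in [10]. By (F2), Proposition 4 holds unchanged for this guarantee, and then the hard windows are those with AUC close to 1.

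## 5 Maintaining the groups

Sliding the window deletes one letter of $w$ and inserts another. We treat these as two *updates*, and we start from the empty word. Fix $0<\epsilon\le1$ and let $g=\lceil10/\sqrt\epsilon\,\rceil$.

We keep the groups, with their label counts, in a linked list. Some cuts are *markers*, numbered $j=2,3,\dots$, and marker $j$ stays near height $2^j$. The markers divide $w$ into *blocks*.

To *regroup* a block with $p$ positives and $n$ negatives, we record $m=\min(p,n)$. If $m<g$, we cut the block into runs. Otherwise, we apply Lemma 1. An update is processed as follows.

**Algorithm 1:** Update, inserts or deletes one letter.

1. Update the tree. Scan the list, adjust the counts of the group that receives or loses the letter, and compute the heights of the markers. We say that the block of this group is *hit*.
2. Remove every marker $j$ whose height differs from $2^j$ by at least $2^{j-2}$.
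3. For every $j\ge2$ such that $2^j\le p(w)$ and marker $j$ is missing, place it just after the $2^j$th positive.
4. Regroup every block whose boundaries have changed. Also regroup the block that was hit, if it has been hit at least $m/g$ times since it was last regrouped.
5. Scan the list to compute the estimate.

**Proposition 5.** *Algorithm 1 maintains an $\epsilon$-accurate grouping with $O((\log k)/\sqrt\epsilon)$ groups in $O((\log k)/\sqrt\epsilon)$ amortized time per update.*

*Proof.* After an update, the height of marker $j$ lies strictly between $\frac34 2^j$ and $\frac54 2^j$. So the markers are in order, and by Step 3 their numbers are consecutive. There are $O(\log k)$ blocks with $O(g)$ groups each. The first block has at most 4 positives. The block that starts at marker $j$ ends below height $\frac52 2^j$. If it starts at height $y$, it therefore has at most $3y$ positives.

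Let us bound the error. A block that is cut into runs is regrouped at every hit, so its error is zero. This covers the first block.

Consider any other block, and let $p$ and $n$ be its counts when it was last regrouped. It has been hit fewer than $m/g$ times since then. During that time its groups have had at most $4p/g$ positives and $4n/g$ negatives. By Lemma 1 and (F4), its absolute error is at most
$$\frac{5pn}{g^2}+\frac mg\cdot\frac{2\max(p,n)}g=\frac{7pn}{g^2}.$$
The current counts satisfy $p'\ge p/2$ and $n'\ge n/2$. If the block now starts at height $y$, its absolute error is thus at most
$$\frac{28p'n'}{g^2}\le\frac{84\,yn'}{g^2}\le\epsilon\,yn' .$$
The products $yn'$ sum to at most $U(w)$ over the blocks, so the grouping is $\epsilon$-accurate.

Next we bound the time. Apart from regrouping, an update takes $O(g\log k)$ time. A regrouping caused by hits follows $d=\max(1,\lceil m/g\rceil)$ hits. The smaller label count of the block is then at most $m+d\le(g+1)d$, so the cost is $O(g\log k)$ per hit.

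Placing or removing marker $j$ changes $O(1)$ blocks, each with $O(2^j)$ positives. Regrouping them costs $O(\min(2^j,g^2)\log k)$. Marker $j$ is first placed after at least $2^j$ updates, and it survives at least $2^{j-2}$ updates each time. The amortized cost of all the markers is therefore
$$O\Big(\sum_j2^{-j}\min(2^j,g^2)\log k\Big)=O(\log g\,\log k)\subseteq O(g\log k). \qquad ∎$$

The number of groups is optimal up to a constant factor whenever $\epsilon\ge k^{-\gamma}$ for a fixed $\gamma<1$. To see this, repeat the $k$ data points of Proposition 3 periodically. Every full window then needs $\Omega((\log k)/\sqrt\epsilon)$ groups. In the same range, the running time is optimal among estimators that enumerate their groups after each update, as the estimator of [10] does.

## 6 Related work

Our starting point is the paper of Tatti [10], from which we take the estimator, the relative error guarantee, the search tree, and the idea of letting groups grow with their height. Before that, Bouckaert [2] estimated AUC from fixed bins, and Brzezinski and Stefanowski [3] proposed monitoring AUC in a sliding window. If only the value of AUC is wanted, the exact $O(\log k)$ algorithm of Tatti [11] is preferable to Algorithm 1. Our improvement concerns the size of the grouped summary and the cost of maintaining it.

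Cormode and Markov [4] showed that an equi-depth histogram with $B$ buckets estimates AUC with additive error $O(1/B)$. They improved this to $O(1/B^2)$ for score distributions that are Lipschitz between spikes. Lemma 1 attains the quadratic rate for every label sequence, at the price of choosing the cuts according to the labels. We are not aware of earlier matching bounds for relative error, or of an earlier sublinear bound on the number of tied groups that preserve AUC exactly.

Several ingredients have classical counterparts. Shifting a quadrature rule at random to remove its bias is the idea of Cranley and Patterson [5]. Certified groupings resemble worst-case integration of monotone functions, where Kiefer [8] showed that the error is of first order. The second-order error of polygons inscribed in smooth convex curves is also well known, see McClure and Vitale [9], and it underlies Proposition 3. Our upper bounds show that arbitrary lattice paths are essentially no harder than convex ones. Bose et al. [1] studied the computational complexity of simplifying a given polygonal path while preserving area, whereas we ask for the worst-case size of the simplified path.

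## 7 Concluding remarks

We determined the number of groups needed to preserve AUC up to a relative error $\epsilon$. The grouping of [10] has the right dependence on $\epsilon$ if accuracy has to follow from the label counts of the groups. Without this requirement, $1/\epsilon$ can be replaced by $1/\sqrt\epsilon$, also in a sliding window, and this is the best possible.

We assumed that the scores are distinct. The upper bounds extend to ties, provided that the counts of a tied score may be shared between neighboring groups. Replace a score having $a$ positives and $b$ negatives by the word $1^a0^{2b}1^a$. This doubles the length and multiplies $U$ by 4, where a tied pair originally counts as $1/2$. Hence AUC is unchanged, and each update becomes two updates.

Some such freedom is necessary for Proposition 1. Following Jarník [7], take one tied score for every coprime pair $(a,b)\in\{1,\dots,t\}^2$, in increasing order of $a/b$. This gives $\Theta(t^2)$ scores and $k=\Theta(t^3)$ data points. The ROC curve is strictly convex, so merging any scores increases AUC. If ties may not be split, zero error can therefore require $\Omega(k^{2/3})$ groups. We leave open the optimal trade-off in that setting, and whether the time bound of Proposition 5 can be made worst-case.

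## References

1. P. Bose, S. Cabello, O. Cheong, J. Gudmundsson, M. van Kreveld, B. Speckmann. Area-preserving approximations of polygonal paths. *Journal of Discrete Algorithms* 4, 2006.
2. R. R. Bouckaert. Efficient AUC learning curve calculation. *Australian Joint Conference on Artificial Intelligence*, 2006.
3. D. Brzezinski, J. Stefanowski. Prequential AUC: properties of the area under the ROC curve for data streams with concept drift. *Knowledge and Information Systems* 52, 2017.
4. G. Cormode, I. Markov. Federated calibration and evaluation of binary classifiers. arXiv:2210.12526, 2022.
5. R. Cranley, T. N. L. Patterson. Randomization of number theoretic methods for multiple integration. *SIAM Journal on Numerical Analysis* 13, 1976.
6. N. Tatti. Preprint versions of [10] and [11]: arXiv:1902.00632 and arXiv:2112.06160.
7. V. Jarník. Über die Gitterpunkte auf konvexen Kurven. *Mathematische Zeitschrift* 24, 1926.
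8. J. Kiefer. Optimum sequential search and approximation methods under minimum regularity assumptions. *Journal of the Society for Industrial and Applied Mathematics* 5, 1957.
9. D. E. McClure, R. A. Vitale. Polygonal approximation of plane convex bodies. *Journal of Mathematical Analysis and Applications* 51, 1975.
10. N. Tatti. Efficient estimation of AUC in a sliding window. *ECML PKDD*, 2018.
11. N. Tatti. Maintaining AUC and $H$-measure over time. *Machine Learning* 111, 2022.
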